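# Sharp Noise Limits for Dual Mirror Maps in Euclidean Consensus Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A mirror map on the Lagrange multipliers of a consensus constraint can reduce the influence of the graph on the convergence rate of distributed mirror descent. We determine how far it can reduce the stationary error caused by additive noise. The primal mirror map is Euclidean, and the sharp results concern isotropic quadratic objectives.

On every connected graph, the infimum of the error over all smooth, strongly convex dual mirror maps is exactly the error of the complete graph with the same total edge weight. Among quadratic maps acting identically on each coordinate, those that commute with the Laplacian are the worst. This includes the dual Hessian preconditioner.

For this quadratic class, with edge weights bounded above and below, we find the optimal error under a gain constraint, up to constants, on every graph. For $N$ nodes and curvature at most $1/N$, we construct a five-hop map of bounded gain whose disagreement variance is $O(\log^2N)$ per node. On the path we prove a matching lower bound for all maps in the class with bounded range and gain. The upper bound extends to smooth strongly convex objectives in continuous time, and to a Gauss–Seidel discretization for the quadratic model.

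## 1 Introduction

Consensus constraints have a geometry of their own, and a distributed algorithm can be adapted to it. Consider the model

$$\min_{x^i\in\mathbb R^d} f(\mathbf x)=\sum_{i=1}^N f_i(x^i)\quad\text{s.t.}\quad \mathcal L\mathbf x=0,$$

where $\mathcal L=L\otimes I_d$ and $L$ is the Laplacian of the interaction graph. Borovykh, Kantas, Parpas and Pavliotis [1] proposed an exact method, EPISMD, with a second mirror map $\Psi$ for the multipliers. With the Euclidean primal map, its dynamics are

$$d\mathbf x_t=-(\nabla f(\mathbf x_t)+\mathcal L\mathbf x_t+\mathcal L\boldsymbol\lambda_t)\,dt+\sigma\,d\mathbf B_t,\qquad d\boldsymbol\mu_t=\mathcal L\mathbf x_t\,dt,\qquad \boldsymbol\lambda_t=\nabla\Psi^*(\boldsymbol\mu_t).\tag{1}$$

They study linear convergence to a neighborhood of the solution $\mathbf x^\star$, and choose $\Psi$ to improve the rate. We ask: *how small can the choice of $\Psi$ make that neighborhood?*

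We use the test problem of [1] in which the graph is the only source of ill-conditioning:

$$f_i(x)=\tfrac\alpha2\|x-b_i\|^2,\qquad 0<\alpha\le1.\tag{2}$$

The learning rate is absorbed into $f$, so small $\alpha$ corresponds to a small learning rate. For $\sigma>0$, the network average is an Ornstein–Uhlenbeck process that does not depend on $\Psi$. Hence the *noise floor* has the form

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|\mathbf x_t-\mathbf x^\star\|^2dt=\frac{\sigma^2d}{2}\Big(\frac1\alpha+\mathcal V\Big).\tag{3}$$

The first term is the error of the centralized method. The term $\mathcal V$ measures disagreement between the nodes.

**Example 1.1.** Let $\ell_1\le\dots\le\ell_{N-1}$ be the nonzero eigenvalues of $L$. The Euclidean dual map and the dual Hessian preconditioner of [1] both commute with $L$. The modes of (1) then decouple, and $\mathcal V=\sum_k(\alpha+\ell_k)^{-1}$ for both. On a path this is of order $\min\{N^2,N/\sqrt\alpha\}$. So even with the dense preconditioner, reaching the centralized error up to a constant requires $\alpha=O(N^{-2})$.

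We show that maps which do not commute with $L$ can remove this obstruction. Our contributions, for the model (2) unless stated otherwise, are as follows.

- Over all smooth, strongly convex $\Psi$, we have $\inf\mathcal V=(N-1)/(\alpha+\bar\ell)$, where $\bar\ell$ is the mean of the $\ell_k$ (Proposition 3.3).
- For quadratic maps of bounded gain, we determine the optimal $\mathcal V$ up to constants on every graph (Proposition 3.4).
- For $\alpha\le1/N$, an explicit local map of bounded gain has $\mathcal V=O(N\log^2N)$ (Proposition 3.6). On the path, no local quadratic map of bounded gain improves this order (Proposition 3.9).
- The same map gives a linear rate and a comparable noise bound for smooth strongly convex objectives at a sufficiently small learning rate (Proposition 3.10). For (2), the noise bound survives discretization with a constant step (Proposition 4.1).

Quadratic maps are always taken to act identically on each coordinate. The constants in the upper bounds depend on a lower bound for the edge weights.

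| Dual mirror maps | Optimal order of $\mathcal V/N$ | Centralized error, up to a constant, iff |
|---|---|---|
| Quadratic, commuting with $L$, as in [1] | $\min\{N,\alpha^{-1/2}\}$ | $\alpha\lesssim N^{-2}$ |
| Quadratic, local, bounded gain | $\log^2N$ | $\alpha\lesssim1/(N\log^2N)$ |
| Quadratic, bounded gain | $\log N$ | $\alpha\lesssim1/(N\log N)$ |
| Local with arbitrary gain, or unrestricted | $1$ | $\alpha\lesssim1/N$ |

*Table 1. The model (2) on the path. The middle column assumes $\alpha\le1/N$. The range and gain bounds are fixed constants, at least $5$ and $13$ respectively.*

### 1.1 Previous work

The closest work on noise in saddle-point dynamics is by Simpson-Porco et al. [2]. Without augmentation, they show that the response to primal noise is independent of the dual time constants. With augmentation, they compute it for uniform parameters and obtain a formula of the type in Example 1.1. We optimize over the whole dual geometry.

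In network control, $\mathcal V/N$ is a measure of *coherence*. Bamieh et al. [3] showed that spatially invariant, local, relative feedback of bounded effort gives variance of order $N$ per node in one dimension. Tegling et al. [4] extended this to fixed, spatially invariant controllers with one state per node. Spatially varying static gains were studied in [5, 6], and [6] reports order $\sqrt N$ at bounded control energy using nonsymmetric gains. Our construction keeps the proportional term $L$ and uses one multiplier per node, with symmetric gains. It avoids the limitation of [4] because these gains vary in space and depend on $N$.

Several ingredients have earlier origins:

- Fast rotations in a basis that equalizes the diagonal of a matrix come from the acceleration of Gaussian diffusions [7, 8].
- Lemma 3.1 is a version of the classical relation between entropy growth and variance [9].
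- Geometrically spaced relaxation times are used to model frequency-independent attenuation in seismology [10].
- Lemma 3.7 is in the spirit of Bode's gain–phase relations [11].
- The ordering in Lemma 2.1 goes back to Sekanina [12].

Our lower bounds concern (1). They do not apply to methods with other architectures, such as message relaying [13].

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The Hermitian part of a matrix $X$ is $\operatorname{Re}X$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the parameter $a$ below or, in Section 3.4, on the range and gain bounds. Set $J=1+\lceil\log_2 2N\rceil$.

For a path with $n$ nodes, $D$ is the $(n-1)\times n$ difference matrix and $\Delta=DD^\top$. The eigenvalues of $\Delta$ are $4\sin^2(\pi k/2n)$, for $1\le k<n$.

We use Poisson's formula in the following form. If a real rational function $F$ is analytic with $\operatorname{Re}F\ge0$ in the open right half-plane, then

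$$\frac2\pi\int_0^\infty\frac{s}{s^2+\omega^2}\operatorname{Re}F(\mathrm i\omega)\,d\omega\le F(s),\qquad s>0.\tag{4}$$

Equality holds if $F$ is bounded there.

## 2 Preconditioned Dynamics: Preliminaries and Assumptions

Lemmas stated without proof are proved in Appendix A.

### 2.1 Network Assumptions

**Assumption 1.** The graph is undirected, $N\ge2$ and $L\preceq4I$. For some $a\in(0,1]$, the edges of weight at least $a$ connect all nodes.

This covers the unweighted path. It also covers every connected graph of bounded degree with Metropolis weights, with $a$ independent of $N$.

**Lemma 2.1.** *The nodes can be numbered so that the Laplacian $L_P$ of the unweighted path $1,2,\dots,N$ satisfies $L_P\preceq(6/a)L$, and nodes whose numbers differ by at most two are within graph distance five.*

### 2.2 Mirror Maps

**Assumption 2.** The map $\Psi:\mathbb R^{Nd}\to\mathbb R$ is $C^2$ and strongly convex, with Lipschitz gradient. In (3), $(\mathbf x_0,\boldsymbol\mu_0)$ has any nondegenerate Gaussian law.

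We call $\Psi$ *quadratic* if $\Psi(\boldsymbol\lambda)=\frac12\boldsymbol\lambda^\top(R\otimes I_d)\boldsymbol\lambda$ with $R\succ0$. The variable $\mathbf y=\mathcal L\boldsymbol\lambda$ then satisfies

$$d\mathbf y_t=(K\otimes I_d)\mathbf x_t\,dt,\qquad K=LR^{-1}L.$$

Every $K\succeq0$ with kernel $\operatorname{span}(\mathbf 1)$ arises in this way: take $R^{-1}=L^+KL^++\mathbf 1\mathbf 1^\top/N$. We therefore describe quadratic maps by $K$, and each node stores only $x^i$ and $y^i$.

The map is *$r$-local* if $K_{ij}=0$ whenever $i$ and $j$ are more than $r$ hops apart. It has *gain at most $\gamma$* if $K\preceq\gamma L$.

Unless indicated otherwise, $L$ and $K$ are now restricted to $\mathbf 1^\perp$. Put $C=\alpha I+L$ and $S=K^{1/2}$. For the model (2), each coordinate of the disagreement obeys

$$du=-(Cu+Sp)\,dt+\sigma\,dB,\qquad dp=Su\,dt,\tag{5}$$

where $Sp$ is the deviation of $y$ from equilibrium.

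To cover discrete time as well, let $\frac12I\preceq Q\preceq I$ and define

$$G(s)=(sQ+C+K/s)^{-1},\qquad \mathcal V_Q(K)=\frac2\pi\int_0^\infty\|G(\mathrm i\omega)\|_F^2\,d\omega.$$

The matrix $s^2Q+sC+K$ is invertible for $\operatorname{Re}s\ge0$, because its coefficients are positive definite. In particular (5) is stable, and its noise floor does not depend on the initial law.

We take $Q=I$ unless we say otherwise. If $g$ is the impulse response with Laplace transform $G$, Parseval's identity gives

$$\mathcal V(K)=\mathcal V_I(K)=2\int_0^\infty\|g(t)\|_F^2\,dt.$$

**Lemma 2.2.** *For any such $Q$, on the imaginary axis we have $\operatorname{Re}G=G^*CG$, and*

$$\int_0^\infty\operatorname{tr}\operatorname{Re}G\,d\omega=\frac\pi2\operatorname{tr}Q^{-1},\qquad \int_0^\infty\operatorname{tr}(G^*QG)\,d\omega=\int_0^\infty\frac{\operatorname{tr}(G^*KG)}{\omega^2}\,d\omega.\tag{6}$$

*In particular, $u$ and $p$ in (5) have equal stationary second moments.*

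## 3 Noise Analysis of the Preconditioned Dynamics

The objective is (2) until Section 3.5.

### 3.1 Arbitrary Mirror Maps

The lower bound rests on the fact that $\Psi$ cannot change the rate at which (1) contracts volume.

**Lemma 3.1.** *Let $X=(u,v)$, with $u\in\mathbb R^m$, solve $dX=b(X)dt+\sigma(dB,0)$ from a nondegenerate Gaussian law. Suppose that $b$ is $C^1$ and Lipschitz, that $\operatorname{div}b\ge-\tau$ with $\tau>0$, and that $\mathbb E\|X_t\|^2=O(1+t)$. Then*

$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E\|u_t\|^2dt\ge\frac{\sigma^2m^2}{2\tau}.$$

**Lemma 3.2.** *If $K$ has distinct eigenvalues and orthonormal eigenvectors $v_j$, then $\mathcal V(\tau^2K)\to\sum_j(v_j^\top Cv_j)^{-1}$ as $\tau\to\infty$.*

**Proposition 3.3.** *Let Assumptions 1 and 2 hold.*

*(i) We have*

$$\inf_\Psi\mathcal V=\frac{N-1}{\alpha+\bar\ell},$$

*and quadratic maps approach the infimum.*

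*(ii) Every quadratic map satisfies $\mathcal V(K)\le\sum_k(\alpha+\ell_k)^{-1}$, with equality if and only if $KL=LK$.*

*(iii) Some $1$-local quadratic map satisfies $\mathcal V(K)\le N/a$.*

The value in (i) is that of the complete graph with uniform weights and the same trace of $L$.

*Proof.* (i) Let $\boldsymbol\mu^\star$ correspond to an optimal multiplier. By Itô's formula,

$$\tfrac12\|\mathbf x-\mathbf x^\star\|^2+D_{\Psi^*}(\boldsymbol\mu,\boldsymbol\mu^\star)$$

has drift at most $\sigma^2Nd/2$, where $D_{\Psi^*}$ is the Bregman divergence. Since $\Psi^*$ is strongly convex, second moments grow at most linearly.

The disagreement part of $\mathbf x$ and the variable $\boldsymbol\mu$ form a closed system. Its drift has divergence $-m(\alpha+\bar\ell)$, with $m=(N-1)d$. Lemma 3.1 gives the lower bound.

By the Schur–Horn theorem, $\mathbf 1^\perp$ has an orthonormal basis with $v_j^\top Lv_j=\bar\ell$ for all $j$. Applying Lemma 3.2 to $K=\sum_jj\,v_jv_j^\top$ gives the upper bound.

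(ii) Work in an eigenbasis of $C$, with eigenvalues $c_j$, and put $m_{jk}=\int_0^\infty g_{jk}^2\,dt$. Since $G$ is symmetric, $m_{jk}=m_{kj}$.

Without noise, $\|u\|^2+\|p\|^2$ decreases at rate $2u^\top Cu$. Starting from $(e_k,0)$ therefore gives $2\sum_jc_jm_{jk}=1$. Consequently,

$$\mathcal V=2\sum_{j,k}m_{jk}\le\sum_{j,k}\Big(\frac{c_j}{c_k}+\frac{c_k}{c_j}\Big)m_{jk}=\sum_k\frac1{c_k}.$$

Equality holds exactly when $g_{jk}\equiv0$ for $c_j\ne c_k$. This means that $G$, or equivalently $K$, commutes with $C$.

(iii) Number the nodes so that node $j+1$ has an edge of weight at least $a$ to an earlier node. Let $K$ be the Laplacian of the resulting tree, with weight $\epsilon^j$ on its $j$th edge.

As $\epsilon\to0$, the min–max principle shows that the $j$th largest eigenvalue has order $\epsilon^j$. Any limit of its unit eigenvector is therefore orthogonal to the incidence vectors of the first $j-1$ edges. Orthonormality identifies the limit as

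$$v_j=\pm(1,\dots,1,-j,0,\dots,0)/\sqrt{j(j+1)}.$$

The $j$th edge alone gives $v_j^\top Lv_j\ge a$. Now fix a small $\epsilon$ and apply Lemma 3.2. ∎

### 3.2 Mirror Maps of Bounded Gain

The maps above have large gain, which would force small steps in an explicit scheme. The next result gives the cost of limiting the gain.

**Proposition 3.4.** *Under Assumption 1, uniformly in $\gamma\ge1$,*

$$\inf_{K\preceq\gamma L}\mathcal V(K)\asymp\sum_{k=1}^{N-1}\frac1{\alpha+\min\{1,\sqrt{\gamma\ell_k}\}}.$$

*Proof.* The drift matrix $\mathbb A$ of (5) generates a contraction semigroup. In an eigenbasis of $L$, this gives

$$g_{kk}(t)\ge1-t\|\mathbb A(e_k,0)\|\ge1-t\big(\alpha+3\sqrt{\gamma\ell_k}\big).$$

Hence $\mathcal V\gtrsim\sum_k(\alpha+\sqrt{\gamma\ell_k})^{-1}$. Proposition 3.3(i) also gives $\mathcal V\gtrsim N$, and the lower bound follows.

For the upper bound, Lemma 2.1 gives $\ell_k\ge a/3$ for $k\ge N/2$. Pair each mode $k<N/2$, with coordinate $y$, with mode $N-k$, with coordinate $z$. On this plane let $K$ be the quadratic form

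$$(\omega y+\sqrt\omega z)^2+\omega z^2,\qquad \omega=\min\{a/9,\sqrt{\gamma\ell_k/2}\}.$$

The form is at most $2\omega^2y^2+3\omega z^2$, so the gain constraint holds. On an unpaired mode take $K=L$, which contributes $O(1)$.

Let $V$ be the contribution of one plane, and let $c_1\le c_2$ be the eigenvalues of $C$ on it. It suffices to show that $V\lesssim1/\max\{c_1,\omega\}$. If $c_1>\omega$, the proof of Proposition 3.3(ii) gives $V\le2/c_1$.

Suppose $c_1\le\omega$. Take $\sigma^2=2$, rotate $p$, and write $P=p_1+p_2$. The drifts of $y,z,p_1,p_2$ are

$$-c_1y-\omega p_1,\qquad -c_2z-\sqrt\omega P,\qquad \omega y+\sqrt\omega z,\qquad \sqrt\omega z.$$

In stationarity, energy balance gives $\mathbb Ez^2\le2/c_2\lesssim1$, and Lemma 2.2 gives $\mathbb Ep_1^2\le V$. Stationarity of $\mathbb E[zP]$ and $\mathbb E[yP]$ gives

$$\begin{aligned}\omega\mathbb EP^2&=-c_2\sqrt\omega\,\mathbb E[zP]+\omega^{3/2}\mathbb E[yz]+2\omega\mathbb Ez^2,\\ \omega\mathbb Ey^2&=c_1\mathbb E[yP]+\omega\mathbb E[p_1P]-2\sqrt\omega\,\mathbb E[yz].\end{aligned}$$

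Put $X^2=\omega V$ and $Y^2=\omega\mathbb EP^2$. By Cauchy–Schwarz, $Y^2\lesssim Y+X+1$ and $X^2\lesssim XY+X+1$. These imply $X\lesssim1$. ∎

### 3.3 Choosing a Local Network Preconditioner

One can view (5) as masses joined by springs $K$ and dampers $C$. Slowly varying motions barely stretch the dampers. We attach alternate nodes to levers that turn such motions into large local differences. A lever works near one frequency, so we cycle through $J$ lever ratios.

Let $N\ge16$ and $\alpha\le1/N$, and number the nodes as in Lemma 2.1. For $1\le j\le\lfloor N/2\rfloor$, let $\epsilon_j>0$ satisfy $\epsilon_j^2=2^{-((j-1)\bmod J)}$. Let $T$ fix the odd coordinates and act on the even ones by

$$(Tx)_{2j}=x_{2j-1}+\epsilon_j(x_{2j}-x_{2j-1}).$$

Define

$$K_0=T^\top L_PT,\qquad K_\star=K_0+\alpha L.\tag{7}$$

**Lemma 3.5.** *The map $K_\star$ is $5$-local, has gain at most $13/a$, and satisfies $\|K_\star\|\le9$. For $K=K_\star$ and $\frac12I\preceq Q\preceq I$:*

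*(i) $K_0\succeq N^{-2}I$, $\operatorname{tr}K^{-1}\lesssim N^2$, and $\operatorname{tr}G(s)\lesssim N$ for real $s\ge1/(2N)$.*

*(ii) For $1/(2N)\le\omega\le1/J$ and $x\in\mathbb C^N$,*

$$x^*K_0x\lesssim J\omega\,x^*Lx+\frac J\omega\|K_0x\|^2.$$

**Proposition 3.6.** *Let Assumption 1 hold, with $N\ge16$ and $\alpha\le1/N$. Then $\mathcal V_Q(K_\star)\lesssim N\log^2N$ for every $\frac12I\preceq Q\preceq I$.*

*Proof.* Write $K=K_\star$ and $E(\omega)=\omega^{-2}\operatorname{tr}(G^*KG)$. By (6),

$$\frac12\int_0^\infty\|G\|_F^2\,d\omega\le\int_0^\infty E\,d\omega.\tag{8}$$

We split the right side at $1/(2N)$ and $c/J$, for a small constant $c$.

*Low frequencies.* For $\omega\le1/(2N)$, we have $K-\omega^2Q\succeq\frac34K$. For $v=Gb/(\mathrm i\omega)$, it follows that

$$\tfrac34v^*Kv\le\operatorname{Re}v^*b\le(v^*Kv)^{1/2}(b^*K^{-1}b)^{1/2}.$$

Thus $E\le2\operatorname{tr}K^{-1}\lesssim N^2$, and this range contributes $O(N)$.

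*High frequencies.* For $\omega\ge c/J$, the bound $K\lesssim C$ gives $E\lesssim J^2\operatorname{tr}\operatorname{Re}G$. By (6), this range contributes $O(NJ^2)$.

*Intermediate frequencies.* For a unit vector $b\perp\mathbf 1$, the vector $x=Gb$ satisfies

$$K_0x=\mathrm i\omega(b-Cx)+\omega^2Qx-\alpha Lx.$$

Since $\alpha\le2\omega$ and $\|C\|\le5$,

$$\|K_0x\|^2\lesssim\omega^2(1+x^*Cx+\omega^2\|x\|^2).$$

Insert this in Lemma 3.5(ii) and sum over an orthonormal basis of vectors $b$:

$$E(\omega)\lesssim\frac J\omega\big(N+\operatorname{tr}\operatorname{Re}G\big)+J\omega\|G\|_F^2.$$

For small $c$, the last term is absorbed by the left side of (8). By (4) and Lemma 3.5(i), each dyadic interval satisfies

$$\int_s^{2s}\operatorname{tr}\operatorname{Re}G\,\frac{d\omega}\omega\lesssim\operatorname{tr}G(s)\lesssim N.$$

There are $O(J)$ such intervals, so the remaining terms contribute $O(NJ^2)$. ∎

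### 3.4 A Lower Bound for Local Preconditioners

We now show that both logarithms are necessary on the path. Informally, damping at one frequency softens the system at all lower frequencies. This leaves a bounded amount of damping to be shared among about $\log N$ scales.

For a path with $n$ nodes and a matrix function $\rho(s)$ indexed by its edges, define on $\mathbf 1^\perp$

$$G^\rho_\eta(s)=\big(s+\eta+s^{-1}D^\top\rho(s)^{-1}D\big)^{-1}.$$

In all cases below, $\operatorname{Re}(s\rho(s))\succeq0$ in the right half-plane. There we have $\operatorname{Re}G_\eta^\rho\succeq0$ and $\|G^\rho_\eta\|\le1/\eta$. The identity

$$G_{\eta'}^\rho=(I+(\eta'-\eta)G_\eta^\rho)^{-1}G_\eta^\rho$$

shows that $\|G_\eta^\rho\|_F$ is nonincreasing in $\eta$.

In the next two lemmas, $N$ is large, $n\asymp N/J^3$, $\bar w$ is fixed, and

$$\Omega=[N^{-0.999},N^{-0.99}].$$

**Lemma 3.7.** *Let $\rho(s)$ be diagonal, with entries $\int(w+s)^{-1}d\nu_e(w)$ for finitely supported probability measures $\nu_e$ on $[0,\bar w]$. If $\operatorname{tr}\rho(1/N)\le2NJ^4$, then*

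$$\int_\Omega\big\|G^\rho_{\omega/J^2}(\mathrm i\omega)\big\|_F^2\,d\omega\gtrsim nJ^2.$$

*Proof.* We drop the superscript. For real $s>0$, set

$$h(s)=\log\det(I+s^2\Delta^{-1}\rho(s)),\qquad \mathcal N(s)=s\operatorname{tr}G_0(s),$$

$$\mathcal D(s)=-s^3\operatorname{tr}\big[\rho'(s)(\Delta+s^2\rho(s))^{-1}\big]\ge0.$$

The nonzero eigenvalues of $D^\top\rho^{-1}D$ are those of $\rho^{-1}\Delta$. Hence $\mathcal N=s^2\operatorname{tr}[\rho(\Delta+s^2\rho)^{-1}]$ and $sh'=2\mathcal N-\mathcal D$.

*Step 1: a monotone quantity.* Fix $s$. Consider $M=D^\top\rho(s)^{-1}D$ on all of $\mathbb R^n$, and let $p(z)=\det(I+z^2\Delta^{-1}\rho(s))$. Since $M$ is a weighted path Laplacian, Cramer's rule and the matrix-tree theorem give

$$[(z^2+M)^{-1}]_{1n}=\frac1{nz^2p(z)}.$$

For $\operatorname{Re}z>0$, the resolvent has norm at most $1/(|z|\operatorname{Re}z)$. Therefore $U(z)=\log|n^2zp(z)/s|$ is harmonic and nonnegative on $\operatorname{Re}z>s/n$.

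Harnack's inequality bounds its horizontal derivative at $s$ by $U(s)/(s-s/n)$. That is,

$$(1+2\mathcal N)(1-1/n)\le h+2\log n.$$

Since $\mathcal N\le n$, we obtain

$$2\mathcal N(s)\le sH(s),\qquad H(s):=\frac{h(s)+2\log n+2}{s}.\tag{9}$$

Let $\theta=-sH'/H$. Then $\theta sH=(sH-2\mathcal N)+\mathcal D$, a sum of nonnegative terms. Thus $H$ is nonincreasing, and

$$\mathcal D\le\theta sH,\qquad 2\mathcal N\ge(1-\theta)sH.\tag{10}$$

*Step 2: most scales are good.* For $s\in\Omega$, we have $\rho(s)\succeq(\bar w+1)^{-1}I$. The eigenvalues of $\Delta$ then give $\mathcal N\gtrsim ns$, so $H\gtrsim n$.

The inequality $t_e^2\le\|t\|\,\|D^\top t\|$ gives $[(\Delta+z^2)^{-1}]_{ee}\le1/(2z)$ for $z>0$. Therefore

$$h(s)\le\int_0^s2z\operatorname{tr}(\Delta+z^2)^{-1}dz+s^2\operatorname{tr}[\rho(\Delta+s^2)^{-1}]\le ns+\tfrac s2\operatorname{tr}\rho(s).$$

It follows that $n\lesssim H\lesssim nJ^7$ on $\Omega$.

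Call $s\in[N^{-0.998},N^{-0.991}]$ *good* if $\theta(s)\le\theta_0$ and $H(s/48)\le2H(s)$. Here $\theta_0\le1/2$ is a small constant fixed below. The total variation of $\log H$ on $\Omega$ is $O(\log J)$. Hence the scales that are not good have $ds/s$-measure $O(\log J)$, and the good ones have measure $\gtrsim J$.

*Step 3: the contribution of a good scale.* Let $0<\eta\le s$ and $B_s=[s/48,48s]$. Write $k_z(\omega)=z^2/(z^2+\omega^2)$. Then

$$k_s\le\mathbf 1_{B_s}+2k_{s/48}+2\cdot48^{-2}k_{48s}.$$

Also $z\operatorname{tr}G_\eta(z)\le\mathcal N(z)$ and $s\operatorname{tr}G_\eta(s)\ge\mathcal N(s)/2$. Using equality in (4), together with (9) and (10), we get

$$\frac2\pi\int_{B_s}\operatorname{tr}\operatorname{Re}G_\eta\,d\omega\ge\Big(\frac18-\frac2{48}-\frac1{48}\Big)sH(s)=\frac{sH(s)}{16}.\tag{11}$$

Put $\zeta(z)=z\rho(z)$ and $Y(z)=(\zeta(z)+\Delta/(z+\eta))^{-1}$. At $z=\mathrm i\omega$, let $x=G_\eta b$ and $t=\zeta^{-1}Dx$. From $(z+\eta)x+D^\top t=b$ we find

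$$t=\frac{YDb}{z+\eta},\qquad \operatorname{Re}b^*x=\eta\|x\|^2+t^*(\operatorname{Re}\zeta)t.$$

Moreover, $\operatorname{Re}Y\succeq\eta|z+\eta|^{-2}Y\Delta Y^*$. Summing over an orthonormal basis of vectors $b$ yields

$$\eta\|G_\eta\|_F^2\ge\operatorname{tr}\operatorname{Re}G_\eta-\eta^{-1}\operatorname{tr}(\operatorname{Re}\zeta\,\operatorname{Re}Y).\tag{12}$$

For $\omega\le48s$, we have $\omega^2/(w^2+\omega^2)\lesssim s^2/(w+s)^2$. Thus $\operatorname{Re}\zeta(\mathrm i\omega)\lesssim Z:=-s^2\rho'(s)$. Applying (4) to $\operatorname{tr}(ZY(\cdot))$ gives

$$\int_{B_s}\operatorname{tr}(\operatorname{Re}\zeta\,\operatorname{Re}Y)\,d\omega\lesssim s\operatorname{tr}(ZY(s))\le2s\mathcal D(s)\le2\theta s^2H.$$

Choose $\eta=c_1s(\theta+1/J)$ with $c_1$ a large constant, and then choose $\theta_0$ so that $\eta\le s$. By (11), (12) and monotonicity in $\eta$,

$$\int_{B_s}\|G_{\omega/J^2}\|_F^2\,d\omega\ge\int_{B_s}\|G_\eta\|_F^2\,d\omega\gtrsim\frac{H(s)}{\theta(s)+1/J}.\tag{13}$$

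*Step 4: summing the scales.* Since $\theta/(sH)=(1/H)'$ and $H\gtrsim n$,

$$\int_\Omega\frac{\theta+1/J}{H}\,\frac{ds}s\lesssim\frac1n.$$

Integrate (13) over the good scales against $ds/s$. By Cauchy–Schwarz, the right side is $\gtrsim nJ^2$. On the left side, each $\omega$ is counted with weight at most $2\log48$. ∎

The next lemma reduces a fixed range to the diagonal case.

**Lemma 3.8.** *Let $0\preceq W\preceq\bar wI$ have fixed bandwidth $r$. Put $\rho(s)=(W+s)^{-1}$, and suppose that $\mathbf 1^\top\rho(1/N)\mathbf 1\le NJ^4$. Then some $\tilde\rho$ satisfying the hypotheses of Lemma 3.7 has*

$$\int_\Omega\big\|G^\rho_{\omega/J^2}(\mathrm i\omega)-G^{\tilde\rho}_{\omega/J^2}(\mathrm i\omega)\big\|_F^2\,d\omega\le N^{0.98+o(1)}.$$

**Proposition 3.9.** *For all $r,\gamma\ge1$ there is $c(r,\gamma)>0$ with the following property. On the unweighted path with $\alpha\le\gamma/N$, every $r$-local quadratic map with $\|K\|\le\gamma$ satisfies*

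$$\mathcal V(K)\ge c(r,\gamma)\,N\log^2N.$$

The map may depend on $N$ and $\alpha$, and its entries may have either sign. Bounded gain implies bounded $\|K\|$. Any other fixed common edge weight is covered by rescaling time.

*Proof.* By Proposition 3.3(i), we may assume that $N$ is large. We may also assume that $\mathcal V\le NJ^2$.

Write $K=D^\top WD$, where $W_{ef}=\mathbf 1_{>e}^\top K\mathbf 1_{>f}$. For $e\le f$, this entry equals $-\mathbf 1_{\le e}^\top K\mathbf 1_{>f}$. Hence $W\succeq0$ has bandwidth at most $r$ and norm at most $\bar w=2r^3\gamma$. Furthermore, $G=G_\alpha^\rho$ with $\rho=(W+s)^{-1}$.

By Cauchy–Schwarz in the Laplace transform, $\|G(1/N)\|_F^2\le N\mathcal V/4$. Let $M_0=K+L/N$. Each eigenvalue of $M_0$ not exceeding $N^{-2}$ gives an eigenvalue of $G(1/N)$ of at least $N/(2+\gamma)$. So $M_0$ has only $O(J^2)$ such eigenvalues.

Divide the path into $J^3$ intervals of nearly equal length $n\asymp N/J^3$. For an interval $I$, let $W_I$ be the principal submatrix on its internal edges, and put

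$$R_I=\mathbf 1^\top(W_I+1/N)^{-1}\mathbf 1.$$

Call $I$ *slack* if $R_I>NJ^4$. The vector $v_I=(W_I+1/N)^{-1}\mathbf 1/R_I$, extended by zero, has sum one and satisfies $v_I^\top(W+1/N)v_I=1/R_I$.

Group the slack intervals, in order, into quadruples $I_1,\dots,I_4$. For each quadruple, define $x$ by $x_1=0$ and $Dx=v_{I_1}-v_{I_3}$. Then $x=1$ on $I_2$, so its Rayleigh quotient for $M_0$ is $O(1/(nNJ^4))$, which is below $N^{-2}$.

These vectors have supports separated by more than $r$, so they are orthogonal and $M_0$-orthogonal. By the min–max principle, only $O(J^2)$ intervals are slack. In particular, at least half are not.

Finally, let $\omega\in\Omega$ and $\eta=\omega/J^2\ge\alpha$. On $\mathbb C^N$, the matrix $D^\top(W+s)D$ differs from the direct sum of its interval versions by a matrix of rank $O(J^3)$. The corresponding resolvents have norm at most $1/\eta$, and they also differ by rank $O(J^3)$. With $\rho_I=(W_I+s)^{-1}$, it follows that

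$$\|G(\mathrm i\omega)\|_F^2\ge\|G^\rho_\eta(\mathrm i\omega)\|_F^2\ge\frac12\sum_I\|G_\eta^{\rho_I}(\mathrm i\omega)\|_F^2-O(J^3/\eta^2).$$

The error integrates over $\Omega$ to $O(J^7N^{0.999})=o(N)$. By Lemmas 3.7 and 3.8, every interval that is not slack contributes $\gtrsim nJ^2$. Summing over these intervals proves the claim. ∎

### 3.5 Strongly Convex Objectives

The map (7) uses only a lower bound on the curvature, and it retains a rate of the centralized order.

**Proposition 3.10.** *Let Assumption 1 hold and $N\ge16$. Suppose that $\alpha I\preceq\nabla^2f_i\preceq\kappa\alpha I$ for all $i$, and that $\alpha\le1/(N\sqrt\kappa)$. Run (1) with $K_\star$ from a fixed $\mathbf x_0$ and $\boldsymbol\lambda_0=0$. Then*

$$\mathbb E\|\mathbf x_t-\mathbf x^\star\|^2\lesssim e^{-\alpha t/4}\big(\|\mathbf x_0-\mathbf x^\star\|^2+N^2\|\nabla f(\mathbf x^\star)\|^2\big)+\sigma^2d\Big(\frac1\alpha+\kappa N\log^2N\Big).$$

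*Proof.* We suppress Kronecker factors. Let $(u,p)$ solve (5) from zero, driven by the disagreement part of $\mathbf B$. Then $\mathbb E\|u_t\|^2\le\sigma^2d\,\mathcal V(K_\star)/2$. Put

$$e=\mathbf x-\mathbf x^\star-u,\qquad q=S^{-1}(\mathbf y+\nabla f(\mathbf x^\star))-p,$$

$$v=\nabla f(\mathbf x)-\nabla f(\mathbf x^\star)-\alpha(\mathbf x-\mathbf x^\star).$$

The drifts of $e$ and $q$ are $-v-Ce-Sq$ and $Se$, with $C$ and $S$ acting on the whole space. Only the $d$-dimensional consensus noise remains. Cocoercivity gives $\langle\mathbf x-\mathbf x^\star,v\rangle\ge\|v\|^2/(\kappa\alpha)$, and so

$$-\langle e,v\rangle\le-\frac{\|v\|^2}{2\kappa\alpha}+\frac{\kappa\alpha}2\|u\|^2.$$

By Lemma 3.5(i), $K_\star\succeq\kappa\alpha^2I$ and $K_\star\succeq\alpha C$ on $\mathbf 1^\perp$. Hence

$$V=\tfrac12(\|e\|^2+\|q\|^2)+\tfrac\alpha4\langle e,S^{-1}q\rangle$$

lies between $3/8$ and $5/8$ times $\|e\|^2+\|q\|^2$. The same two bounds give

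$$\frac\alpha4\big|\langle v+Ce,S^{-1}q\rangle\big|\le\frac{\|v\|^2}{2\kappa\alpha}+\frac12e^\top Ce+\frac\alpha{16}\|q\|^2.$$

Itô's formula now yields

$$\frac d{dt}\mathbb EV\le-\frac{3\alpha}{16}\mathbb E(\|e\|^2+\|q\|^2)+\frac{\sigma^2d}2+\frac{\kappa\alpha}2\mathbb E\|u\|^2.$$

The result follows from Grönwall's lemma, the bound $\|q_0\|\le N\|\nabla f(\mathbf x^\star)\|$, and Proposition 3.6. ∎

## 4 Discretization Analysis

In the variables $(\mathbf x,\mathbf y)$, the Gauss–Seidel scheme of [1] is

$$\begin{aligned}\mathbf x_k&=\mathbf x_{k-1}-\delta(\nabla f(\mathbf x_{k-1})+\mathcal L\mathbf x_{k-1}+\mathbf y_{k-1})+\sigma\sqrt\delta\,\boldsymbol\xi_k,\\ \mathbf y_k&=\mathbf y_{k-1}+\delta(K\otimes I_d)\mathbf x_k,\end{aligned}$$

with $\mathbf y_0=0$ and independent standard Gaussian vectors $\boldsymbol\xi_k$.

**Proposition 4.1.** *Consider (2) under Assumption 1, with $N\ge16$, $\alpha\le1/N$, $K=K_\star$ and $0<\delta\le1/6$. The scheme is stable, and*

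$$\lim_{k\to\infty}\mathbb E\|\mathbf x_k-\mathbf x^\star\|^2=\frac{\sigma^2d}{2}\Big(\frac1{\alpha(1-\delta\alpha/2)}+O(N\log^2N)\Big).$$

*Proof.* The average is an autoregression with coefficient $1-\delta\alpha$, which gives the first term.

For the disagreement, put $Q=I-\delta C/2-\delta^2K/4$. Since $\|C\|\le5$ and $\|K\|\le9$, we have $\frac12I\preceq Q\preceq I$. Let $z$ be the lag variable and $s=\frac2\delta\frac{1-z}{1+z}$. The characteristic matrix of the scheme is

$$(1-z)^2I+\delta z(1-z)C+\delta^2zK=\frac{\delta^2}{(1+\delta s/2)^2}(s^2Q+sC+K).$$

At $z=-1$ it equals $4Q$. It is therefore invertible for all $|z|\le1$, which proves stability.

The transfer function from $\boldsymbol\xi$ to the disagreement is $\sigma\delta^{-1/2}(1+\delta s/2)G(s)$. For $z=e^{-\mathrm i\varphi}$ and $s=\mathrm i\omega$, we have $d\omega=\delta^{-1}|1+\delta s/2|^2d\varphi$. By Parseval's identity, the stationary disagreement is exactly $\sigma^2d\,\mathcal V_Q(K)/2$. Now apply Proposition 3.6. ∎

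## 5 Discussion

For the isotropic model, a dual mirror map can remove the graph's topology from the noise floor, leaving only the total edge weight. A map that is a function of the Laplacian gives no reduction at all. On the path, bounded gain costs one logarithm, and requiring locality as well costs a second.

The local construction needs $N$ and a spanning tree at initialization. We have not optimized its constants, and the constant in Proposition 3.9 is very small, so these results describe scaling and do not predict performance on small networks. Non-Euclidean primal maps remain open. So does the question of whether nonlinear local maps, or local maps that mix coordinates, can improve on $\log^2N$.

## References

[1] A. Borovykh, N. Kantas, P. Parpas, G. A. Pavliotis. Stochastic mirror descent for convex optimization with consensus constraints. arXiv:2201.08642.

[2] J. W. Simpson-Porco, B. K. Poolla, N. Monshizadeh, F. Dörfler. Input-output performance of linear-quadratic saddle-point algorithms with application to distributed resource allocation problems. arXiv:1803.02182.

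[3] B. Bamieh, M. R. Jovanović, P. Mitra, S. Patterson. Coherence in large-scale networks: dimension-dependent limitations of local feedback. arXiv:1112.4011.

[4] E. Tegling, P. Mitra, H. Sandberg, B. Bamieh. On fundamental limitations of dynamic feedback control in regular large-scale networks. arXiv:1710.02880.

[5] P. Barooah, P. G. Mehta, J. P. Hespanha. Mistuning-based control design to improve closed-loop stability margin of vehicular platoons. *IEEE Trans. Automat. Control*, 2009.

[6] F. Lin, M. Fardad, M. R. Jovanović. Optimal control of vehicular formations with nearest neighbor interactions. arXiv:1112.4113.

[7] C.-R. Hwang, S.-Y. Hwang-Ma, S.-J. Sheu. Accelerating Gaussian diffusions. *Ann. Appl. Probab.*, 1993.

[8] T. Lelièvre, F. Nier, G. A. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.*, 2013.

[9] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.

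[10] H.-P. Liu, D. L. Anderson, H. Kanamori. Velocity dispersion due to anelasticity; implications for seismology and mantle composition. *Geophys. J. R. Astron. Soc.*, 1976.

[11] H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[12] M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publ. Fac. Sci. Univ. Brno*, 1960.

[13] T. Vogels et al. RelaySum for decentralized deep learning on heterogeneous data. *NeurIPS*, 2021.

## A Auxiliary results

**Proof of Lemma 2.1.** Take a spanning tree with weights at least $a$. Consider its depth-first tour, with positions $0,\dots,2N-2$, and list the root first. For $k=1,\dots,N-1$, list the deeper endpoint of the move from position $2k-1$ to position $2k$.

These moves go from odd to even depth, and each tree edge is traversed exactly once in that direction. So every node is listed once.

Consecutive entries are at most three moves apart, and entries two apart are at most five moves apart. The tour uses each edge twice, so Cauchy–Schwarz gives $L_P\preceq(6/a)L$. ∎

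**Proof of Lemma 2.2.** On the imaginary axis $\operatorname{Re}G^{-1}=C$, which gives the first claim. Apply equality in (4) to $\operatorname{tr}G$, multiply by $s$, and let $s\to\infty$. This gives the first integral.

The function $X(s)=G(s)/s$ is analytic on the closed right half-plane and is $O(|s|^{-2})$. Its integral along the imaginary axis therefore vanishes. Since $\operatorname{Re}X=X^*(K-\omega^2Q)X$, the second identity follows. For the last claim, the transfer function to $p$ is $SG(s)/s$. ∎

**Proof of Lemma 3.1.** Consider the Euler scheme

$$Y_k=X_k+\delta b(X_k),\qquad X_{k+1}=Y_k+\sigma\sqrt\delta\,(\xi_k,0).$$

Write $\mathrm{Ent}$ for differential entropy. For small $\delta$, the first map is a diffeomorphism, and

$$\mathrm{Ent}(Y_k)\ge\mathrm{Ent}(X_k)-\delta\tau-O(\delta^2).$$

The entropy gained in the second step is the mutual information between $\xi_k$ and $X_{k+1}$. For any $\beta>0$, this is at least

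$$\begin{aligned}\mathrm{Ent}(\xi_k)-\mathrm{Ent}(\xi_k-\beta\sqrt\delta\,u_{k+1})&\ge\tfrac12\big(m-\mathbb E\|\xi_k-\beta\sqrt\delta\,u_{k+1}\|^2\big)\\&=\delta\big(\beta\sigma m-\tfrac12\beta^2\mathbb E\|u_{k+1}\|^2\big).\end{aligned}$$

Here we used $\mathrm{Ent}(Z)\le\frac m2\log2\pi+\frac12\mathbb E\|Z\|^2$.

Sum up to time $T$, and bound the final entropy by that of an isotropic Gaussian with the same second moment. The Euler scheme converges in mean square, so letting $\delta\to0$ gives

$$\frac{\beta^2}2\int_0^T\mathbb E\|u_t\|^2dt\ge(\beta\sigma m-\tau)T-O(\log(2+T)).$$

Take $\beta=2\tau/(\sigma m)$. ∎

**Proof of Lemma 3.2.** Take $\sigma^2=2$, and let $\Sigma_\tau$ be the stationary covariance of (5) for $\tau^2K$. Energy balance gives $\operatorname{tr}(C\Sigma_{uu})=N-1$. With Lemma 2.2, this shows that $\Sigma_\tau$ is bounded.

Dividing the Lyapunov equation by $\tau$ shows that every limit point commutes with $\begin{pmatrix}0&-S\\S&0\end{pmatrix}$. This matrix rotates the planes spanned by $(v_j,0)$ and $(0,v_j)$ at distinct frequencies. A symmetric matrix that commutes with it acts as a scalar $\beta_j$ on the $j$th plane.

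Energy balance in that plane reads $v_j^\top C\Sigma_{uu}v_j=1$. In the limit, $\beta_j=1/(v_j^\top Cv_j)$. ∎

**Proof of Lemma 3.5.** Put

$$z_j=x_{2j}-x_{2j-1},\qquad t_j=(Tx)_{2j+1}-(Tx)_{2j},$$

with $t_0=0$, and with $t_{N/2}=0$ if $N$ is even. Then

$$x^*K_0x=\sum_j(|t_j|^2+\epsilon_j^2|z_j|^2),\qquad \|z\|^2\le x^*L_Px\lesssim x^*Lx.$$

For $2j<N$ we have $t_j=x_{2j+1}-x_{2j}+(1-\epsilon_j)z_j$. This gives $K_0\preceq2L_P$. The claims about locality, gain and norm now follow from Lemma 2.1.

(i) Since $\epsilon_j^2\ge1/(4N)$, we have $\|z\|^2\le4N\,x^*K_0x$. The spectral gap of $L_P$ is at least $4/N^2$, and $\|x-Tx\|\le\|z\|$. For $x\perp\mathbf 1$, it follows that

$$\|x\|^2\le(N^2/2+8N)\,x^*K_0x\le N^2x^*K_0x.$$

Let $y_j=x_{2j-1}$, and define

$$q_s(x)=s\|y\|^2+s^{-1}\|Dy\|^2+\|z\|^2.$$

Since $(Dy)_j=t_j+\epsilon_jz_j$, on $\mathbf 1^\perp$ we have $sQ+C+K/s\gtrsim q_s$ and $NK\gtrsim q_{1/N}$.

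Also $\|x\|^2\le3(\|y\|^2+\|z\|^2)$. For $s\ge1/(2N)$, the inverse of the matrix of $q_s$ therefore has trace at most

$$3\Big(N+\sum_{k\ge0}\frac{s}{s^2+4k^2/N^2}\Big)\lesssim N.$$

Restricting the form to $\mathbf 1^\perp$ can only decrease this trace, by interlacing. This proves (i).

(ii) Let $F=K_0x$. Direct calculation gives

$$F_{2j}=\epsilon_j(\epsilon_jz_j-t_j),\qquad F_{2j-1}+F_{2j}=t_{j-1}-t_j.$$

Call $j$ *tuned* if $\omega\le\epsilon_j^2<2\omega$. Every $J$ consecutive indices contain a tuned one, and $\lfloor N/2\rfloor\ge J$. For tuned $j$, the first identity gives

$$|t_j|^2\le4\omega|z_j|^2+2|F_{2j}|^2/\omega.$$

Use the second identity to compare each $t_j$ with its value at a tuned index within distance $J$. By Cauchy–Schwarz,

$$\|t\|^2\lesssim J\omega\|z\|^2+(J/\omega+J^2)\|F\|^2.$$

Finally, $\epsilon_j^2|z_j|^2$ is at most $\omega|z_j|^2$ if $\epsilon_j^2\le\omega$. Otherwise it is at most $2|t_j|^2+2|F_{2j}|^2/\omega$. Summing, and using $J^2\le J/\omega$, proves (ii). ∎

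**Proof of Lemma 3.8.** Throughout, $s=1/N$ or $s=\mathrm i\omega$ with $\omega\in\Omega$. Put

$$|v|_0^2=v^*\rho(1/N)v,\qquad R_0=|\mathbf 1|_0^2\le N^{1+o(1)}.$$

Products of vectors are entrywise, and $\operatorname{Lip}\psi=\max_e|\psi_{e+1}-\psi_e|$.

*Commutator bounds.* Let $W+I/N=B^\top B$ be the Cholesky factorization. The factor $B$ has bandwidth $r$ and bounded entries. It satisfies $\|B^{-1}\|\le\sqrt N$ and $\|B\rho(s)B^\top\|\le\sqrt2$.

For a real vector $\psi$ and $\Lambda=\operatorname{Diag}(\psi)$, bandedness gives $\|[B,\Lambda]\|\lesssim\operatorname{Lip}\psi$. We use the identities

$$B^{-\top}\Lambda B^\top=\Lambda+B^{-\top}[\Lambda,B^\top],\qquad [\rho,\Lambda]=-\rho\big(B^\top[B,\Lambda]+[B^\top,\Lambda]B\big)\rho.$$

For real $\phi$ and $\psi$, they give

$$\begin{gathered}|\phi^\top\rho\psi|\le\sqrt2\,|\phi|_0|\psi|_0,\qquad |\psi|_0\lesssim\big(\|\psi\|_\infty+\sqrt N\operatorname{Lip}\psi\big)\sqrt{R_0},\\ |\phi^\top\rho\psi-(\phi\psi)^\top\rho\mathbf 1|\lesssim\sqrt N\operatorname{Lip}\psi\;|\phi|_0\sqrt{R_0}.\end{gathered}\tag{14}$$

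*The diagonal approximation.* Choose $O(N^{0.2})$ nonzero cutoffs $\chi_j$ with $\sum_j\chi_j^2=\mathbf 1$. We take them to have supports of length $O(N^{0.8})$, overlap at most two, and Lipschitz constants $O(N^{-0.8})$. Set

$$\tilde\rho(s)=\sum_j\frac{\chi_j^\top\rho(s)\chi_j}{\|\chi_j\|^2}\operatorname{Diag}(\chi_j^2).$$

By the spectral theorem, its entries have the required form. By (14),

$$\chi_j^\top\rho\chi_j=(\chi_j^2)^\top\rho\mathbf 1+O(R_0N^{-0.3}).\tag{15}$$

Summing over $j$ gives $\operatorname{tr}\tilde\rho(1/N)\le2R_0\le2NJ^4$.

Let $X=\Delta^{-1/2}\rho(\mathrm i\omega)\Delta^{-1/2}$, and let $X_0$ be the same expression at $s=1/N$. Define $\tilde X$ and $\tilde X_0$ likewise. We work in the normalized eigenbasis of $\Delta$ given by $\phi_k(e)=\sin(\pi ke/n)$. In this basis, $X_{kl}$ is $\phi_k^\top\rho\phi_l$ times a factor at most $n/(kl)$.

*High modes.* By (14),

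$$(X_0)_{kk}\lesssim nR_0(k^{-2}+N/n^2),\qquad (\tilde X_0)_{kk}\lesssim nR_0k^{-2}.$$

Both traces are therefore at most $N^{2+o(1)}$.

The compression of $X_0$ to $N^{0.1}<k\le N^{0.75}$ has trace at most $N^{1.9+o(1)}$. Its compression to $k>N^{0.75}$ has norm at most $N^{1.5}$, because $\|\rho(1/N)\|\le N$. So its compression to $k>N^{0.1}$ has norm at most $N^{1.9+o(1)}$. The same bound holds for $\tilde X_0$, by its trace.

We can write $X=X_0^{1/2}UX_0^{1/2}$ with $\|U\|\le\sqrt2$, and likewise for $\tilde X$. Hence both have trace norm at most $N^{2+o(1)}$. Their blocks involving the modes $k>N^{0.1}$ have spectral norm at most $N^{1.95+o(1)}$.

*Low modes.* Let $k,l\le N^{0.1}$, and let $c_j$ be the $\chi_j^2$-weighted mean of $\phi_k\phi_l$. Then

$$\phi_k^\top\tilde\rho\phi_l=\sum_jc_j\,\chi_j^\top\rho\chi_j.$$

The vector $\phi_k\phi_l-\sum_jc_j\chi_j^2$ has supremum norm at most $N^{-0.1+o(1)}$ and Lipschitz constant $O(N^{-0.8})$. By (14) and (15),

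$$|\phi_k^\top(\rho-\tilde\rho)\phi_l|\le R_0N^{-0.1+o(1)}.$$

So the low block of $X-\tilde X$ has Frobenius norm at most $N^{1.9+o(1)}$.

Altogether, $\|X-\tilde X\|\le N^{1.95+o(1)}$. The squared Frobenius norm is at most the trace norm times the spectral norm, and so

$$\|X-\tilde X\|_F^2\le N^{3.95+o(1)}.$$

*The resolvents.* On $\mathbf 1^\perp$, let $M=D^\top\rho^{-1}D$ and $\tilde M=D^\top\tilde\rho^{-1}D$. Then $M^{-1}-\tilde M^{-1}$ is unitarily equivalent to $X-\tilde X$. With $s=\mathrm i\omega$ and $\eta=\omega/J^2$, the resolvent identity gives

$$G_\eta^\rho-G_\eta^{\tilde\rho}=s\big(I-(s+\eta)G_\eta^\rho\big)\big(M^{-1}-\tilde M^{-1}\big)\big(I-(s+\eta)G_\eta^{\tilde\rho}\big).$$

The outer factors have norm at most $2+J^2$. The squared Frobenius norm is therefore at most $\omega^2N^{3.95+o(1)}$. Integrating over $\omega\le N^{-0.99}$ completes the proof. ∎
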